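# On Forecasting Optimal Values and Learning Curves of Support Vector Machines: Sharp Worst-Case Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks whether the optimal value of a stochastic optimization problem in a Reproducing Kernel Hilbert Space (RKHS) can be estimated from fewer observations than are used to solve the problem. Consider the hinge loss, the linear or Gaussian kernel, an RKHS ball of large radius $B$, and inputs of dimension at least $B^2$. We prove that the best worst-case error attainable with $m$ labels has order $\min\{1,B/\sqrt m\}$, which is the accuracy to which sample average approximation solves the problem itself. The lower bound holds even if the input distribution is known and labels are requested adaptively. We also show that the risk of a support vector machine with regularization parameter $\lambda$, trained on $M\gg1/\lambda$ observations, can be forecast from $m$ labels, uniformly over dimensions and distributions, if and only if $m\lambda\to\infty$. For the quantile loss the order $B/\sqrt m$ is shown to be exact when $m\ge B^2(\ln\ln B)^{12}$. For the logistic loss a small fixed accuracy requires order $B^2$ labels.

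**Keywords:** stochastic optimization, optimal value, learning curve, Reproducing Kernel Hilbert Spaces (RKHS), support vector machine (SVM), minimax lower bound, secret sharing.

## 1. Introduction

A stochastic optimization problem poses two questions: which decision is best, and how good it is. The second often has to be answered first, since it determines whether data are worth collecting. The optimal value of the sample average approximation gives an optimistically biased answer, see Norkin *et al.* (1998) and Mak *et al.* (1999). Resampling refinements of this estimate are studied by Lam and Qian (2018).

In statistical learning the same question appears as extrapolation of a learning curve, see Viering and Loog (2023). Norkin and Keyzer (2009) bound the expected risk of a regularized kernel minimizer in terms of the sample size and unknown norms of the optimal decision rule. Referring to Brumen *et al.* (2007), they point out that such a curve can be estimated on small samples and then used to assess performance on large ones. They do not determine how far ahead a forecast can reach.

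Three lines of work suggest that evaluating a problem should be cheaper than solving it.

First, the $L_1$-distance between distributions on $N$ points can be estimated to a fixed accuracy from order $N/\ln N$ observations, although learning them takes order $N$ (Valiant and Valiant, 2011; Jiao *et al.*, 2018). Likewise, $m$ observations predict the number of new species among order $m\ln m$ further ones (Orlitsky *et al.*, 2016).

Second, in least squares with known input covariance, the best risk in dimension $n$ can be estimated from order $\sqrt n$ labels under moment conditions (Dicker, 2014; Kong and Valiant, 2018). A similar saving occurs in testing linear separability under a Gaussian distribution (Balcan *et al.*, 2012).

Third, if labels can be requested adaptively, their number may not depend on the complexity of the class at all. This holds for unions of intervals (Blum and Hu, 2018) and for Lipschitz functions on an interval (Backurs *et al.*, 2020).

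The lower bounds known to us leave room for such savings in support vector machines. For the identity kernel on $B^2$ points, the optimal hinge risk over the ball of radius $B$ is determined by an $L_1$-distance, so order $B^2/\ln B$ random observations are necessary. In that example, however, a number of adaptive labels independent of $B$ suffices. Blais *et al.* (2021) and Chen and Patel (2022) show that testing halfspaces under an unknown distribution is as hard as learning them up to logarithmic factors, with bounds in terms of the dimension rather than the norm of the rule. A recent preprint (*How much is left to learn?*, 2027) proves that ridge bias curves cannot be stably continued from imprecise values. That restricts curve fitting, but not methods that use the raw data.

We prove that, in the worst case, none of these savings is available for the hinge loss with the linear or Gaussian kernel in dimension at least $B^2$. For large $B$ and small $\varepsilon$, estimating the optimal value to accuracy $\varepsilon$ takes order $B^2/\varepsilon^2$ labels, even with a known input distribution and adaptive requests. This many random observations already yield an $\varepsilon$-optimal rule. We then give a necessary and sufficient condition for forecasting a learning curve. We also construct problems that $m$ random observations cannot tell apart, although after a constant multiple of $m$ observations the machine is nearly perfect on one and nearly useless on the other. The constants are very large and have not been optimized.

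Section 2 describes the kernels. Section 3 treats optimal values and Section 4 learning curves. Section 5 turns to regression and classification, and Section 6 lists conclusions and open cases. The theorems are proved in the Appendix.

## 2. Reproducing Kernel Hilbert Spaces (RKHS)

Let $X_n$ be the closed unit ball of $R^n$ and $|\cdot|$ the Euclidean norm. The RKHS of a kernel $k$ on $X_n$ is denoted by $H_k$, with norm $\|\cdot\|_k$. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

DEFINITION 1. The linear kernel is $k(x,x')=x\cdot x'$. The Gaussian kernel is $k(x,x')=\exp(-|x-x'|^2/2)$.

Put $\varphi_i(x)=x_i$ in the first case and $\varphi_i(x)=x_ie^{-|x|^2/2}$ in the second. These functions are orthonormal in $H_k$; for the Gaussian kernel see Steinwart *et al.* (2006). The next statement lets us treat both kernels at once.

PROPOSITION 1 (linearization). Let $\gamma>0$ and $Z=\{z\in R^n:\gamma|z|\le1/2\}$. There are an odd injective map $x:Z\to X_n$ and an odd map $\Psi:Z\to H_k$ with the following properties.

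(i) For every $f\in H_k$ there is $w_f\in R^n$ with $|w_f|\le\gamma\|f\|_k$ such that

$$F(z):=\tfrac12\big[f(x(z))-f(-x(z))\big]=z\cdot w_f+\langle f,\Psi(z)\rangle_k. \tag{1}$$

(ii) For every $w\in R^n$ there is an odd $f\in H_k$ with $\|f\|_k=|w|/\gamma$ and $f(x(z))=z\cdot w$.

(iii) If the Gram matrix of $z_1,\dots,z_r\in Z$ has spectral norm at most $g^2$, then $\|\sum_ic_i\Psi(z_i)\|_k\le2\gamma^3g^3|c|$ for all $c\in R^r$. For the linear kernel, $\Psi=0$.

*Proof.* For the linear kernel put $x(z)=\gamma z$. For the Gaussian kernel define $x=x(z)\in X_n$ by $e^{-|x|^2/2}x=\gamma z$. This is possible because $te^{-t^2/2}$ increases on $[0,1]$ to a value above $1/2$. In both cases $\varphi_i(x(z))=\gamma z_i$. Set

$$w_f=\gamma\big(\langle f,\varphi_i\rangle_k\big)_i,\qquad \Psi(z)=\tfrac12\big[k(\cdot,x(z))-k(\cdot,-x(z))\big]-\gamma\sum_iz_i\varphi_i .$$

This gives (i), and $f=\gamma^{-1}\sum_iw_i\varphi_i$ gives (ii). For the Gaussian kernel,

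$$\langle\Psi(z),\Psi(z')\rangle_k=\gamma^2(z\cdot z')\Big(\frac{\sinh s}{s}-1\Big),\qquad s=x(z)\cdot x(z').$$

The last factor is a positive semidefinite kernel. Its diagonal entries are at most $|x(z)|^4/5\le e^2\gamma^4g^4/5$. By Schur's inequality, the entrywise product of two positive semidefinite matrices has norm at most the norm of the first times the largest diagonal entry of the second. This proves (iii).

## 3. Optimal Values of Stochastic Optimization Problems in RKHS

An observation $\omega=(x,y)$ consists of an input $x\in X_n$ and a label $y$. Its distribution is $P$, and $P_X$ is the distribution of the input. Consider the ball-constrained problem

$$R(f):=E\,c(y,f(x))\to\min_{\|f\|_k\le B}. \tag{2}$$

Its optimal value is denoted by $R_B^*$. The average of the loss over $m$ independent observations is denoted by $R_m(f)$.

PROPOSITION 2 (uniform deviation). If $k(x,x)\le1$, the function $c(y,\cdot)$ is 1-Lipschitz and $0\le c(y,0)\le1$, then

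$$E\sup_{\|f\|_k\le B}|R_m(f)-R(f)|\le(4B+1)/\sqrt m. \tag{3}$$

If $c(y,0)$ is constant, $4B+1$ can be replaced by $4B$.

This is the standard symmetrization and contraction bound, see Ledoux and Talagrand (1991) and Bartlett and Mendelson (2002).

ASSUMPTION A (kernel). The kernel is linear or Gaussian on $X_n$.

ASSUMPTION B (loss). The labels are $\pm1$ and $c(y,t)=(1-yt)^+$.

Our lower bounds allow much more than random sampling.

DEFINITION 2. Let $P_X$ be finitely supported and known. An *$m$-label procedure* successively selects $m$ points of its support, possibly with repetition. For each it receives a fresh label drawn from $P(\cdot\,|\,x)$. Each choice may depend on earlier answers and on internal randomness. The procedure then outputs a number $\hat R$. The minimax error is

$$e_m(B)=\sup_{P_X}\ \inf_{\hat R}\ \sup_{P\text{ with marginal }P_X}E\,|\hat R-R_B^*|.$$

Every estimator based on $m$ independent observations is such a procedure, since the inputs can be drawn from $P_X$.

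**Theorem 1** (minimax error for the optimal value). *Under Assumptions* A, B *there are absolute constants $c_0,B_0>0$ such that, for $B\ge B_0$, $n\ge B^2$ and all $m\ge1$,*

$$c_0\min\Big\{1,\frac B{\sqrt m}\Big\}\le e_m(B)\le\min\Big\{1,\frac{4B}{\sqrt m}\Big\}. \tag{4}$$

The upper bound is attained by $\min_{\|f\|_k\le B}R_m(f)$, for every $P$ and without knowledge of $P_X$. Hence no bias correction, importance sampling or use of unlabeled data improves the worst-case order of this estimate. By (3), the corresponding minimizer has mean excess risk at most $8B/\sqrt m$. Finding a decision rule therefore costs at most a constant factor more than finding the single number $R_B^*$.

## 4. Forecasting of Learning Curves

Consider the regularized kernel minimizer and its learning curve,

$$f_M^\lambda=\arg\min_{f\in H_k}\big\{R_M(f)+\lambda\|f\|_k^2\big\},\qquad \mathcal L(M,\lambda)=E\,R(f_M^\lambda). \tag{5}$$

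A pilot study with $m$ labels is to forecast $\mathcal L(M,\lambda)$.

**Theorem 2** (necessary and sufficient condition for forecasting). *Let Assumptions* A, B *hold, and let $\lambda=\lambda(m)>0$ and $M=M(m)$ satisfy $M\lambda\to\infty$ as $m\to\infty$.*

(i) *If $m\lambda\to\infty$, then, uniformly in $n$ and $P$,*

$$E\,|R_m(f_m^\lambda)-\mathcal L(M,\lambda)|\to0,\qquad \mathcal L(m,\lambda)-\mathcal L(M,\lambda)\to0.$$

(ii) *Otherwise there is $\delta>0$ with the following property. For infinitely many $m$ there are $n$ and $P_X$ such that every $m$-label procedure has $E|\hat R-\mathcal L(M,\lambda)|\ge\delta$ for some $P$ with marginal $P_X$.*

Thus a distribution-free forecast exists only in the regime where the pilot sample already trains the machine to the same risk as the large sample. For random sampling, the failure outside this regime can be almost as large as possible.

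DEFINITION 3. Two finite families $\mathcal P_0,\mathcal P_1$ of distributions are *$m$-indistinguishable* if they carry priors under which the laws of a sample of size $m$ differ by at most $1/(2m)$ in total variation.

**Theorem 3** (invisible transitions). *Let Assumptions* A, B *hold and $0<\varepsilon\le1/2$. There is $A=A(\varepsilon)$ such that, for $m\ge1$, $n\ge Am$ and $0<\lambda\le1/(Am)$, there are $m$-indistinguishable families with*

$$\mathcal L(M,\lambda)\le\varepsilon\ \text{ on }\mathcal P_0,\qquad \mathcal L(M,\lambda)\ge1-\varepsilon\ \text{ on }\mathcal P_1,\qquad\text{for all }M\ge A/\lambda.$$

*For the linear kernel the families can be chosen independently of $\lambda$. Each $P\in\mathcal P_0$ then admits a rule with $R(f)=0$ and $\|f\|_k^2\le Am$, while on $\mathcal P_1$ every $f\in H_k$ has $R(f)\ge1-\varepsilon$.*

The zero rule has risk 1. Taking $\lambda=1/(Am)$ shows that $m$ observations may say almost nothing about the risk after $A^2m$ observations. In particular, the horizon $m\ln m$ of the unseen species problem does not carry over to support vector machines.

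## 5. Applications to Statistical Learning

### 5.1. *Mean and Quantile Regression*

For the quadratic loss, knowledge of $P_X$ gives a large saving. For comparison we record the kernel form of the idea of Dicker (2014) and Kong and Valiant (2018).

Let $y=\pm1$, $\eta(x)=E(y|x)$, and let $\mathsf T$ be the integral operator of $k$ on $L_2(P_X)$. With $\mathsf S=\mathsf T(\mathsf T+\lambda)^{-1}$, the population ridge rule has risk $1-\langle\eta,(2\mathsf S-\mathsf S^2)\eta\rangle$. The operator $2\mathsf S-\mathsf S^2$ has eigenvalues in $[0,1]$ and trace at most $2/\lambda$. If $\mathsf W$ is its kernel, then

$$1-\frac1{m(m-1)}\sum_{i\ne j}y_iy_j\mathsf W(x_i,x_j)$$

is unbiased for this risk and has variance at most $4/m+4/(\lambda m(m-1))$. So $m\gg\lambda^{-1/2}$ labels suffice, against $m\gg\lambda^{-1}$ in Theorem 2.

Quantile regression behaves like the hinge loss instead. Let

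$$c(y,t)=\max\{(1-\nu)(t-y),\ \nu(y-t)\},\qquad 0<\nu<1,\quad y\in[-1,1]. \tag{6}$$

**Theorem 4** (quantile regression). *Under Assumption* A, *for the loss* (6) *there are absolute constants $c_0,B_0>0$ such that, for $B\ge B_0$, $n\ge B^2$ and $m\ge1$,*

$$c_0\,\nu^2(1-\nu)^2\min\Big\{\frac B{\sqrt m},\frac1{(\ln\ln B)^6}\Big\}\le e_m(B)\le\frac{5B}{\sqrt m}.$$

For fixed $\nu$ the bounds have the same order when $m\ge B^2(\ln\ln B)^{12}$. The case $\nu=1/2$ is half the absolute deviation loss.

### 5.2. *Binary Classifiers*

Learning curves are often drawn for the misclassification probability $\mathcal E(M,\lambda)=E\,P\{yf_M^\lambda(x)\le0\}$. This curve cannot be forecast either.

**Theorem 5** (misclassification probability). *Let Assumptions* A, B *hold and $0<\varepsilon\le1/2$. There is $A=A(\varepsilon)$ such that, for $m\ge1$, $n\ge Am$ and $0<\lambda\le1/(Am)$, there are $m$-indistinguishable families with $\mathcal E(M,\lambda)\le\varepsilon$ on $\mathcal P_0$ and $\mathcal E(M,\lambda)\ge1/2-\varepsilon$ on $\mathcal P_1$, for all $M\ge A/\lambda$.*

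At a fixed accuracy, the obstruction does not depend on the loss having a corner.

**Theorem 6** (logistic loss). *Let Assumption* A *hold, $y=\pm1$ and $c(y,t)=\ln(1+e^{-yt})$. There are absolute constants $c_0,B_0>0$ such that $e_m(B)\ge c_0$ whenever $B\ge B_0$, $n\ge B^2$ and $m\le c_0B^2$.*

## 6. Conclusions

For support vector machines with the hinge loss and a linear or Gaussian kernel in high dimension, estimating the optimal value requires, in the worst case, as many labels as suffice to solve the problem. Knowledge of the input distribution and adaptive labeling do not change the order. A forecast of the learning curve beyond the range of Theorem 2 must therefore rest on additional assumptions about the problem.

The results do not cover a fixed input dimension. For the quantile loss, the exact order remains open when $m<B^2(\ln\ln B)^{12}$. For the logistic loss, we have not determined the dependence on the accuracy.

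## Appendix: Proofs

We hide a bit $b$ among $N$ symbols by repeated secret sharing. We then write down linear inequalities that can be satisfied with squared norm $O(N)$ if $b=0$ and are strongly contradictory if $b=1$. These inequalities become the observations of a support vector machine. A final linear transformation with Gaussian masking protects the bit against adaptive requests.

Several ingredients are classical. Polynomial secret sharing is due to Shamir (1979), and its packed form to Franklin and Yung (1992). Goldreich *et al.* (1998) used limited independence to construct properties that are hard to test. The subtree count in Lemma 1 is the usual one for concatenated codes (Aharonov and Ben-Or, 2008), and concatenation with growing blocks and summable losses appears in Yamasaki and Koashi (2024). Lemma 2 and the truncation after it follow the treatment of Kashin's representations by Lyubarskii and Vershynin (2010). The new step is to make the convex program (2) recover the secret while losing only constant factors in norm and in objective value.

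Below, $C$ denotes absolute constants, and the size parameter $N_*$ exceeds a sufficiently large absolute constant $N_{\min}$.

### A1. A Hidden Bit

For $j\ge0$ let $q_j$ be the power of two in $[64(j+1)^2,128(j+1)^2)$, and let $\mathbb F_j$ be the field with $q_j$ elements. Then $q_0=64$ and $\Gamma:=\prod_{j\ge0}q_j^{2^{-j}}<\infty$. For $j\ge1$ we have $q_j\le q_{j-1}^2$, so we can fix an injection $s\mapsto(\alpha_s,\alpha'_s)$ of $\mathbb F_j$ into $\mathbb F_{j-1}^2$. Put

$$\pi_{s,r}(i)=r+\alpha_si+\alpha_s'i^2,\qquad s\in\mathbb F_j,\quad r,i\in\mathbb F_{j-1}.$$

Polynomials with different pairs $(s,r)$ agree in at most two points.

Let $J=\lceil\log_2\log_2N_*\rceil+2$. Consider a tree with leaves at level 0 and root at level $J$, in which a node $v$ of level $j\ge1$ has children $v_i$, $i\in\mathbb F_{j-1}$. It has at most $(128J^2)^J\le N_*$ leaves. Take enough disjoint copies to obtain $N\in[N_*,2N_*]$ leaves. If $V_j$ is level $j$ of this forest and $N_j=|V_j|$, then

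$$N_j=N_{j-1}/q_{j-1}\le64^{-j}N,\qquad 2^J\ge2\log_2N. \tag{7}$$

Given $b\in\{0,1\}$, assign symbols $s_v\in\mathbb F_j$ to the nodes $v\in V_j$ as follows. Every root receives $s_v=b$. At each inner node draw an independent uniform $r_v\in\mathbb F_{j-1}$ and set $s_{v_i}=\pi_{s_v,r_v}(i)$. Any possible outcome is called an *assignment* with bit $b$.

**Lemma 1** (random leaves do not reveal the bit). *Let $W\subseteq V_0$ be a random set, independent of the assignment, with $\Pr\{W\supseteq S\}\le(2\Gamma)^{-|S|}$ for all $S$. Then the laws of $(W,(s_v)_{v\in W})$ for $b=0$ and $b=1$ differ by at most $1/N$ in total variation.*

*Proof.* Fix $W$. Call a leaf exposed if it belongs to $W$, and an inner node exposed if at least two of its children are exposed.

We claim that, for an unexposed $v$, the conditional law given $s_v$ of the symbols at the leaves of $W$ below $v$ does not depend on $s_v$. This is clear for leaves. At an inner node, the subtrees are independent given the symbols of the children. By induction, the unexposed children contribute fixed laws. There is at most one exposed child, and its symbol is uniform whatever $s_v$ is. This proves the claim. So the two laws agree whenever no root is exposed.

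If a root is exposed, $W$ contains all $2^J$ leaves of a complete binary subtree. The number $n_j$ of such subtrees below a node of level $j$ satisfies $n_0=1$ and $n_j\le q_{j-1}^2n_{j-1}^2$. Hence $n_J\le\Gamma^{2^J}$. By (7), some root is exposed with probability at most $N2^{-2^J}\le1/N$.

Now fix

$$\sigma=128\Gamma,\qquad D=2\cdot10^6,\qquad L=\lceil72D^2\sigma^2\rceil,\qquad d=64N.$$

For a matrix $U$, let $U_S$ be the submatrix formed by the rows in $S$.

**Lemma 2** (spreading matrix). *There are an absolute constant $c_1\in(0,1)$ and an $Ld\times d$ matrix $U$ with $U^\top U=I$ such that $\|U_S\|\le6/\sqrt L$ whenever $|S|\le Q:=\lfloor c_1d\rfloor$.*

*Proof.* For an $r\times d$ standard Gaussian matrix, the largest singular value exceeds $\sqrt r+\sqrt d+t$ with probability at most $e^{-t^2/2}$. For $r\ge d$, the smallest falls below $\sqrt r-\sqrt d-t$ with at most the same probability (Davidson and Szarek, 2001).

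Choose $c_1$ so that $(eL/c_1)^{c_1}\le e^{1/4}$. There are then at most $e^{d/4}$ sets of $Q$ rows. Take $t=\sqrt d$ and apply a union bound. Some $Ld\times d$ matrix $G$ has smallest singular value at least $\sqrt{Ld}/2$ and $\|G_S\|\le3\sqrt d$ for all these sets. Put $U=G(G^\top G)^{-1/2}$.

Let $T=2\sqrt{L/c_1}$, and let $[u]$ denote coordinatewise truncation to $[-T,T]$. If $|u|\le2\sqrt{Ld}$, truncation changes at most $Q$ coordinates.

Index $R^d$ by $V_0\times\mathbb F_0$, and let $\chi$ be the indicator vector of the pairs $(v,s_v)$. For $0<\tau\le1$ define

$$u=DU\chi+\xi,\qquad \mu=\tau[u]/T.$$

Here $\xi$ is an independent standard Gaussian vector in $R^{Ld}$, conditioned on

$$|\xi|\le\tfrac32\sqrt{Ld},\qquad |U^\top\xi|\le2\sqrt d. \tag{8}$$

In particular $|u|\le2\sqrt{Ld}$.

**Lemma 3** (adaptive requests do not reveal the bit). *Suppose a procedure adaptively makes $m$ requests, and a request at index $i$ returns a fresh sign with mean $\mu_i$. The laws of its output for $b=0$ and $b=1$ differ in total variation by at most $C(1/N+\tau\sqrt{m/N})$.*

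*Proof.* By Chebyshev's inequality, an unconditioned Gaussian vector violates (8) with probability at most $C/N$. We may therefore drop the conditioning.

*Step 1.* Let $Y=\chi+\sigma\zeta$, with $\zeta$ standard Gaussian in $R^d$. The block of $Y$ at a leaf with symbol $s$ has a Gaussian density $\phi_s$. It is within total variation $1/\sigma$ of the centered density $\phi$. Since $\min_s\phi_s\ge\phi-\sum_s(\phi-\phi_s)^+$, these densities have a common part of mass at least $1-64/\sigma=1-1/(2\Gamma)$.

Thus $Y$ can be generated by looking at each leaf symbol independently with probability at most $1/(2\Gamma)$. By Lemma 1, the two laws of $Y$ differ by at most $1/N$.

*Step 2.* We show that any algorithm reading at most $Q$ coordinates of $u$, exactly and adaptively, can be simulated from $Y$. For $|S|\le Q$, let $\psi_S(\cdot\,|Y)$ be the Gaussian density with mean $DU_SY$ and covariance

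$$I-D^2\sigma^2U_SU_S^\top\succeq I/2.$$

These densities are consistent under marginalization. Answer each new read from the corresponding conditional density.

Fix the internal randomness of the algorithm. A sequence of answers then determines the set $S$ that is read, and its simulated density is $\psi_S(u_S|Y)$. Averaging over $Y$ given $\chi$ yields the Gaussian density with mean $DU_S\chi$ and covariance $I$. This is the true density of that sequence. So the output laws of such an algorithm differ by at most $1/N$.

*Step 3.* Put $m_0=\lfloor2m/Q\rfloor$, and let $\Pi_a$ be the law of $m_0$ independent signs with mean $a$. The probability of any fixed sequence is log-concave in $a$. Hence $\Pi_a\ge\min\{\Pi_\tau,\Pi_{-\tau}\}$ for $|a|\le\tau$. Pinsker's inequality, applied twice with $\Pi_0$, shows that this common part has mass at least $1-\tau\sqrt{2m_0}$.

The first $m_0$ signs at every index can therefore be prepared by reading each $u_i$ with probability at most $\tau\sqrt{2m_0}$, using coins independent of $u$. By Markov's inequality, more than $Q/2$ reads are needed with probability at most

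$$2Ld\,\tau\sqrt{2m_0}/Q\le C\tau\sqrt{m/N}.$$

If the procedure asks for more than $m_0$ signs at $i$, read $u_i$ and generate them. This happens at no more than $Q/2$ indices. Step 2 completes the proof.

### A2. Linear Inequalities

Introduce variables $w_{v,s}$ for $v\in V_j$, $s\in\mathbb F_j$, $0\le j\le J$, and a further block $w'\in R^{Ld}$. Let $w^{(0)}\in R^d$ be the block of level 0. Use the Euclidean norm

$$|w|^2=\sum_{j=0}^J\frac{N}{(j+1)^4N_j}\sum_{v\in V_j,\ s\in\mathbb F_j}w_{v,s}^2+|w'|^2.$$

By (7), this space has dimension at most $CN$. Embed it isometrically in $R^n$ and identify linear forms $z(w)$ with vectors $z$. Define the forms

$$g_{v,s,r}(w)=w_{v,s}-\frac1{q_{j-1}}\sum_{i\in\mathbb F_{j-1}}w_{v_i,\pi_{s,r}(i)}\qquad(v\in V_j,\ j\ge1),$$

$$h(w)=\frac1{N_J}\sum_{v\in V_J}w_{v,1},\qquad a_i(w)=\frac{\sqrt L\,(Uw^{(0)})_i+w'_i}{T}\qquad(1\le i\le Ld).$$

None of them depends on the assignment. Direct calculation gives

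$$|g_{v,s,r}|^2=\frac{N_j}N\big((j+1)^4+j^4\big),\qquad |h|^2=\frac{(J+1)^4}N. \tag{9}$$

The Gram matrix of the $a_i$ has norm $(L+1)/T^2\le1$.

For the actual assignment put

$$\bar g_0(w)=\frac1N\sum_{v\in V_0}w_{v,s_v},\qquad \bar g_j=\frac1{N_j}\sum_{v\in V_j}g_{v,s_v,r_v}.$$

For $j\ge1$, $\bar g_j$ is the average of $w_{v,s_v}$ over level $j$ minus its average over level $j-1$. Therefore

$$\bar g_0+\bar g_1+\dots+\bar g_J=h\qquad\text{if }b=1. \tag{10}$$

So for $b=1$ the forms $\bar g_0$, $g_{v,s,r}$ and $-h$ cannot all be positive. For $b=0$ they can.

**Lemma 4** (witness). *Every assignment has a witness vector $w^\circ$ with the following properties:*

(i) *$|w^\circ|\le52\sqrt N$, and $|a_i(w^\circ)|\le1$ for all $i$;*

(ii) *at the leaves, $w^\circ_{v,s}=1$ if $s=s_v$ and $w^\circ_{v,s}=-1$ otherwise;*

(iii) *$4/q_{j-1}\le g_{v,s,r}(w^\circ)\le3$ for all $v\in V_j$, $j\ge1$, and all $s,r$;*

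(iv) *$h(w^\circ)\in[-1,-3/4]$ if $b=0$, and $h(w^\circ)\in[1,5/4]$ if $b=1$.*

*Proof.* Let $t_j=8\sum_{i<j}1/q_i\le1/4$. For $v\in V_j$ put

$$w^\circ_{v,s}=2\cdot\mathbf 1\{s=s_v\}-1+t_j .$$

Then (ii) and (iv) hold. If $\pi_{s,r}$ and $\pi_{s_v,r_v}$ agree on a fraction $a$ of the points, then

$$g_{v,s,r}(w^\circ)=2\cdot\mathbf 1\{s=s_v\}-2a+8/q_{j-1}.$$

Since $a\le2/q_{j-1}$ when $s\ne s_v$, this gives (iii). These coordinates contribute at most $\frac{25}{16}N\sum_jq_j/(j+1)^4\le400N$ to $|w^\circ|^2$.

Finally let $\hat u=\sqrt L\,U(w^\circ)^{(0)}$, so that $|\hat u|=\sqrt{Ld}$, and take $[\hat u]-\hat u$ as the last block. Then $a_i(w^\circ)=[\hat u]_i/T\in[-1,1]$. This block is supported on at most $Q$ coordinates, so by Lemma 2 its norm is at most $6\sqrt d=48\sqrt N$. As $400+48^2=52^2$, (i) follows.

### A3. The Hard Problems

Choose positive masses $p+\beta+\rho=1$ and a number $0<\kappa\le1/\beta$. Split $\beta=\sum_{j=1}^J\beta_j$ with $\beta_j$ proportional to $j^{-2}$, and put

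$$\kappa_j=q_jq_{j-1}/\beta_j\le Cj^6/\beta.$$

Draw a random form $z$ as follows.

- With probability $\beta_j$, take a *link form* $\kappa_jg_{v,s,r}$ of level $j$, with $(v,s,r)$ uniform. Each triple has probability $1/(\kappa_jN_j)$.
- With probability $\rho$, take the *root form* $-\kappa h$.
- With probability $p$, take a *leaf form*.

There are two versions of the leaf form. In the *plain* version it is $w\mapsto w_{v,s_v}$ with $v\in V_0$ uniform, and we set $\theta=1$. In the *masked* version it is $\pm a_i$ with $i$ uniform and a sign of mean $\mu_i$, and we set $\theta=\tau D/(64\sqrt L\,T^2)\le1$. Thus $\theta/\tau$ is an absolute constant.

Given $B$, put $\gamma=52\sqrt N/B$. By (7) and (9), all forms satisfy $|z|\le C/\beta$. Hence Proposition 1 applies if

$$N\le c_2\beta^2B^2 \tag{11}$$

for a small absolute $c_2$. The observation is $(y\,x(z),y)$, where $y$ is an independent fair sign. The randomness of the assignment, and of $\xi$ in the masked version, defines a prior on $P$ for each $b$. By Proposition 1(ii), every witness $w^\circ$ gives an odd *witness rule* $f^\circ$ with $\|f^\circ\|_k\le B$.

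In the masked version $P_X$ is fixed. The label at $\pm x(a_i)$ has mean $\pm\mu_i$, and all other labels have known laws. So Lemma 3 applies to every $m$-label procedure.

For $f\in H_k$, with $F$ as in (1), define

$$G_0=\frac1\theta E[F(z)\mid\text{leaf}],\qquad G_j=\frac1{\kappa_jN_j}\sum_{v\in V_j}F(\kappa_jg_{v,s_v,r_v}),\qquad G_*=\frac{F(\kappa h)}\kappa .$$

Let $\Delta_0=0$ in the plain version and $\Delta_0=1/200$ in the masked version.

**Lemma 5** (basic inequality). *The conditional mean of the leaf form is $\theta(\bar g_0+\tilde e)$, where $|\tilde e|\le\Delta_0/(52\sqrt N)$. If $b=1$, then*

$$G_0\le G_*+\sum_{j=1}^JG_j^-+\Delta\frac{\|f\|_k}B,\qquad \Delta:=\Delta_0+\frac{CN}{\beta^2B^2}. \tag{12}$$

*For the linear kernel one can take $\Delta=\Delta_0$. Inequality* (12) *remains true if, in any of the $G$'s, $F(z)$ is replaced by $F(\alpha z)/\alpha$ with $0<\alpha\le1$.*

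*Proof.* In the plain version $\tilde e=0$. In the masked version the mean form is

$$\frac{\tau}{\sqrt L\,dT^2}\Big(U^\top[u]\cdot w^{(0)}+L^{-1/2}[u]\cdot w'\Big).$$

We have $U^\top[u]=D\chi+U^\top\xi+U^\top([u]-u)$. By (8) and Lemma 2, the last two vectors have norms at most $2\sqrt d$ and $12\sqrt d$. Also $L^{-1/2}|[u]|\le2\sqrt d$ and $\chi\cdot w^{(0)}=N\bar g_0(w)$. Therefore

$$|\tilde e|\le\frac{16\sqrt d}{DN}=\frac{128}{D\sqrt N}\le\frac{\Delta_0}{52\sqrt N}.$$

Insert (1) into $G_0+\sum_{j\ge1}G_j-G_*$. By (10), the linear terms sum to $\tilde e(w_f)$, which is at most $\Delta_0\|f\|_k/B$.

The terms containing $\Psi$ are bounded by Proposition 1(iii). The forms $g_{v,s_v,r_v}$ of one level are orthogonal, as are the plain leaf forms. For masked leaves, the coefficient vector $\mu/(Ld)$ has norm at most $\tau/\sqrt{Ld}$. Using (7) and (9), the contributions to $G_0$, $G_j$ and $G_*$ are at most $C\gamma^3\|f\|_k/\sqrt N$ times

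$$1,\qquad \beta^{-2}j^{18}64^{-j},\qquad \beta^{-2}(J+1)^6/N,$$

respectively. Since $N\ge64^J$, their total is at most $C\gamma^3\beta^{-2}\|f\|_k/\sqrt N$. Substituting $\gamma$ gives (12). Scaling by $\alpha$ leaves the linear terms unchanged and multiplies the other bounds by $\alpha^2$.

**Lemma 6** (bounds on the hinge risk). *Let Assumption* B *hold. If $b=1$, then every $f\in H_k$ satisfies*

$$R(f)\ge p(1-\theta G_*)+\rho(1+\kappa G_*)^+-p\theta\Delta\|f\|_k/B. \tag{13}$$

*If also $\rho\kappa=1$, then $R(f)\ge p-p\theta\Delta\|f\|_k/B$.*

*For either $b$, the witness rule of any assignment satisfies*

$$R(f^\circ)\le p\big(1-\theta\bar g_0(w^\circ)+\theta\Delta_0\big)+\rho\big(1+\kappa h(w^\circ)\big)^+. \tag{14}$$

*Here $\bar g_0(w^\circ)\ge-1$, and $\bar g_0(w^\circ)=1$ for the actual assignment.*

*Proof.* Convexity gives $R(f)\ge E(1-F(z))^+$. The leaves contribute at least $p(1-\theta G_0)$. Level $j$ contributes at least $G_j^-$, as one sees by keeping only the triples $(v,s_v,r_v)$. The root contributes $\rho(1+\kappa G_*)^+$. Since $p\theta\le1$, (12) yields (13). The case $\rho\kappa=1$ follows by considering the sign of $G_*$.

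For a witness rule, Lemma 4 shows that the leaf forms take values in $[-1,1]$, where the loss is linear. The link forms take values at least 1, where it vanishes. This gives (14).

### A4. Proofs of the Theorems

We use Le Cam's argument in the following form. Suppose a parameter is at most $a$ under one prior and at least $a+\delta$ under another. If the output laws of a procedure differ by at most $1/2$ in total variation, its worst-case mean absolute error is at least $\delta/4$. Indeed, $(\hat R-a)^++(a+\delta-\hat R)^+\ge\delta$ can be integrated against the common part of the two laws.

*Proof of Theorem* 1 (minimax error for the optimal value). The upper bound follows from Proposition 2, since both optimal values lie in $[0,1]$.

For the lower bound use the masked version with $p=1/2$, $\beta=\rho=1/4$, $\kappa=4$ and $N_*=c_3B^2$. Choose the absolute constant $c_3$ so small that (11) holds, $\Delta\le1/100$, and the dimension is at most $B^2$. For large $B_0$ and a small absolute $c_4\le1$, every choice

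$$0<\theta\le c_4\min\{1,B/\sqrt m\} \tag{15}$$

gives $\tau\le1$ and total variation at most $1/2$ in Lemma 3.

Apply Lemma 6. When $b=0$, use the witness of the actual assignment. When $b=1$, use the witness of any assignment with bit 0. We obtain

$$\begin{aligned}
b=0:&\quad R_B^*\le\tfrac12-0.49\,\theta;\\
b=1:&\quad R_B^*\le\tfrac12+0.51\,\theta,\qquad R(f)\ge\tfrac12-\frac{\theta\|f\|_k}{200B}\quad\text{for all }f.
\end{aligned} \tag{16}$$

The optimal values are separated by at least $0.48\,\theta$. Take equality in (15) and apply Le Cam's argument.

*Proof of Theorem* 2 (necessary and sufficient condition for forecasting). Let $f^\lambda$ minimize $R^\lambda(f)=R(f)+\lambda\|f\|_k^2$. Comparison with the zero rule shows that $f^\lambda$ and $f_M^\lambda$ have norm at most $\lambda^{-1/2}$. Let $\delta_M$ be the supremum of $|R_M-R|$ on that ball. Strong convexity and Proposition 2 give

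$$\lambda\|f_M^\lambda-f^\lambda\|_k^2\le R^\lambda(f_M^\lambda)-R^\lambda(f^\lambda)\le2\delta_M,\qquad E\delta_M\le4/\sqrt{M\lambda}. \tag{17}$$

Consequently $|R(f_M^\lambda)-R(f^\lambda)|\le2\delta_M+2\sqrt{2\delta_M}$. Thus $\mathcal L(M,\lambda)-R(f^\lambda)\to0$ uniformly in $n$ and $P$. If $m\lambda\to\infty$, the same estimates hold with $m$ in place of $M$. Together with $|R_m(f_m^\lambda)-R(f_m^\lambda)|\le\delta_m$, they prove (i).

For (ii), take a subsequence with $m\lambda\le K$, where $K\ge1$. Put $\theta=c_4^2/(8K)$, $B^2=\theta/(8\lambda)$ and $n=\lceil B^2\rceil$. Then $B\to\infty$ and (15) holds, so we may use (16).

If $b=0$, then $R(f^\lambda)\le R_B^*+\lambda B^2\le1/2-0.365\,\theta$. If $b=1$, put $t=\|f^\lambda\|_k/B$. The inequality $R^\lambda(f^\lambda)\le R_B^*+\lambda B^2$ gives $t^2/8-t/200\le0.635$. Hence $t\le3$ and $R(f^\lambda)\ge1/2-0.015\,\theta$.

For large $m$ in the subsequence, the values of $\mathcal L(M,\lambda)$ are therefore separated by $\theta/4$. Le Cam's argument gives (ii) with $\delta=\theta/16$.

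*Proof of Theorem* 3 (invisible transitions). Use the plain version with $N_*=\max\{N_{\min},2\Gamma m\}$. The set $W$ of sampled leaves satisfies $\Pr\{W\supseteq S\}\le(m/N)^{|S|}$. The whole sample can be generated from $W$ and its symbols. By Lemma 1, the two families are $m$-indistinguishable.

Put $\beta=\varepsilon/4$ and $B^2=\beta^3/(16\lambda)$. Since $N\le Cm$ and $m\lambda\le1/A$, a sufficiently large $A(\varepsilon)$ ensures the dimension requirement, (11), and

$$\Delta\frac{\|f_M^\lambda\|_k}B\le CN\lambda\beta^{-13/2}\le\beta,\qquad 2E\delta_M\le\frac8{\sqrt A}\le\frac{\beta^2}4. \tag{18}$$

Take $p=1-2\beta$, $\rho=\beta$ and $\kappa=1/\beta$. If $b=0$, the witness rule has zero risk, and (17) gives $\mathcal L(M,\lambda)\le\lambda B^2+\beta^2/4\le\varepsilon$. If $b=1$, Lemma 6 gives $R(f_M^\lambda)\ge(1-2\beta)(1-\beta)\ge1-\varepsilon$.

For the linear kernel $\Delta=0$, so the last bound holds for all $f$. We may then take $B^2=N/(c_2\beta^2)$ independently of $\lambda$. For large $A$ we have $B^2\le Am$ and $\lambda B^2\le\beta$, and the same argument applies.

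*Proof of Theorem* 4 (quantile regression). The upper bound follows from Proposition 2. Put $\nu_*=\nu(1-\nu)$. Keep the forms and masses from the proof of Theorem 1, but change the inputs and labels as follows. In each case both signs of the input are equally likely.

For the leaf index $i$, use the inputs $\pm x(\nu_*a_i)$. The label is $1-\nu$ with probability $1-\nu\pm\nu_*\mu_i$, and $-\nu$ otherwise. Such a label can be generated from one sign of mean $\mu_i$, so Lemma 3 applies. The conditional loss of a decision $t$ is at least $\nu_*\mp\nu_*\mu_it$, with equality for $|t|\le\nu_*$.

For a link or root form $z$, use the inputs $\pm x(\theta z)$. At $x(\theta z)$ the label is 1 with probability $1-\nu$, and 0 otherwise. At $-x(\theta z)$ it is 0 with probability $1-\nu$, and $-1$ otherwise. The conditional loss is at least $\nu_*+\nu_*(\pm t)^-$, and it equals $\nu_*$ when $0\le\pm t\le1$.

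Define the $G$'s with the scalings $\nu_*$ and $\theta$ allowed in Lemma 5. For $b=1$ and $\|f\|_k\le B$,

$$R(f)\ge\nu_*-\tfrac12\nu_*^2\theta G_0+\nu_*\theta\Big(G_*^++\sum_{j\ge1}G_j^-\Big)\ge\nu_*-\tfrac12\nu_*^2\theta\Delta.$$

Now let $b=0$. If $\theta\le c_5J^{-6}$ with a small absolute $c_5$, Lemma 4 gives $0\le\theta z(w^\circ)\le1$ for all link and root forms. Hence

$$R(f^\circ)\le\nu_*-\tfrac12\nu_*^2\theta(1-\Delta).$$

The optimal values differ by at least $0.49\,\nu_*^2\theta$. Since $J\le C\ln\ln B$, the largest $\theta$ satisfying (15) and $\theta\le c_5J^{-6}$ gives the assertion.

*Proof of Theorem* 5 (misclassification probability). Use the plain version with $N$, $\beta$ and $B^2=\beta^3/(16\lambda)$ as in the proof of Theorem 3, so that (18) holds. Now take $p=\beta$, $\rho=1-2\beta$ and $\kappa=\beta/3$. The families are $m$-indistinguishable as before.

If $b=0$, the rule $(4/\beta)f^\circ$ has zero hinge risk. By (17),

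$$\mathcal E(M,\lambda)\le\mathcal L(M,\lambda)\le16\lambda B^2/\beta^2+\beta^2/4\le\varepsilon.$$

If $b=1$, (14) gives $R^\lambda(f^\lambda)\le\rho+5\beta/12+\lambda B^2\le\rho+5\beta/8$. Compute $G_*$ for $f=f_M^\lambda$. On the event $G_*\le0$, inequalities (13), (18) and $\rho\kappa\le p$ give $R(f_M^\lambda)\ge\rho+7\beta/8$. By (17), this event forces $2\delta_M\ge\beta/4$, so it has probability at most $\beta$.

If $G_*>0$, then $F(-\kappa h)<0$. At least one of the two root observations, each of mass $\rho/2$, is then misclassified. Therefore $\mathcal E(M,\lambda)\ge(1-\beta)\rho/2\ge1/2-\varepsilon$.

*Proof of Theorem* 6 (logistic loss). Use the masked version with $\tau=1$, so that $\theta$ is an absolute constant. Multiply the leaf forms by $\theta$. Take $\beta=\rho=\theta^2/100$, $p=1-2\beta$ and $\kappa=1/\beta$. Let $N_*$ be a small absolute multiple of $B^2$, so that (11) holds, $\Delta\le1/100$, and the dimension is at most $B^2$. If $m\le c_0B^2$ with $c_0$ small, Lemma 3 gives total variation at most $1/2$.

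The function $l(t)=\ln(1+e^{-t})$ is convex and satisfies

$$\max\{t^-,\ \ln2-t/2\}\le l(t)\le\ln2-t/2+t^2/8.$$

For $b=1$ and $\|f\|_k\le B$, Lemma 5 gives

$$R(f)\ge p\Big(\ln2-\frac{\theta^2G_0}2\Big)+G_*^++\sum_{j\ge1}G_j^-\ge p\ln2-\frac{p\theta^2\Delta}2.$$

For $b=0$, the link and root forms are positive at the witness, so

$$R(f^\circ)\le p\Big(\ln2-\frac{\theta^2(1-\Delta)}2+\frac{\theta^2}8\Big)+2\beta\ln2.$$

The optimal values differ by at least $\theta^2/4$. Le Cam's argument completes the proof.
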